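# Nearly tight bounds for constructing minimal deterministic extended finite state machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ipate, Gheorghe and Lefticaru showed that a minimal deterministic stream X-machine can be obtained from a closed and domain-consistent decomposition of a 3-valued deterministic finite automaton (3DFA). The resulting time bound is doubly exponential in the number $\mu$ of memory values. This paper strengthens their theorem: it is enough to consider decompositions whose blocks contain at most one element for each memory value. A minimal machine, with $k$ states, can therefore be constructed, or learned from polynomially many queries, in time $(k+1)^{\mu k}$ up to a polynomial factor. Conversely, when $\mu\ge\log(k+1)$, minimization encodes 3-SAT formulas with $\Omega(\mu k\log k)$ clauses. Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent cannot be lowered to $(\mu k)^{1-\varepsilon}$. Under the same hypothesis, a 3DFA with $n$ states cannot be minimized in time $2^{n^{2-\varepsilon}}$.

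*Keywords:* 3DFA, state minimization, learning from queries, exact algorithms, X-machines

## 1. Introduction

When no model of a system is available, one can often be inferred by questioning the system. For finite automata, Angluin's algorithm $L^*$ [1] does this in polynomial time and returns a minimal model. Systems that manipulate data are better described by *stream X-machines* [2], whose transitions apply functions to a memory. Some sequences of these functions can never be executed, and a model is free to accept or reject them. This freedom makes a minimal model hard to find.

Ipate, Gheorghe and Lefticaru [3], following Chen et al. [4], record the freedom in a 3-valued deterministic finite automaton (*3DFA*). Their main theorem obtains a minimal deterministic machine from a decomposition of its states. It adapts the method of Paull and Unger [5] for incompletely specified machines, whose minimization is NP-hard [6]. With $\mu$ memory values and a minimal machine of $k$ states, the general bound on the size of the 3DFA is $k2^\mu$, which allows $2^{k^22^\mu}$ candidate decompositions.

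A similar blow-up occurs when the second of two cascaded Mealy machines is minimized [7]. The closest work to ours is that of Larrauri and Bloem [8], who avoid it by decomposing a product automaton without determinizing it. In our setting the product may have $\mu k$ states, which allows $2^{\mu k^2}$ candidates. The same authors later used an equivalence on the product for conformance testing [9]. Learning in a known context is studied in [10], and learning of minimal separating automata in [11]. A parameterized algorithm for the related problem of filter reduction appears in [12].

We reduce the number of candidates to $(k+1)^{\mu k}$ and show that this exponent is nearly optimal. The lower bound comes from an unconditional reduction from 3-SAT, which matches the exponent within a constant factor whenever $\mu\ge\log(k+1)$. It also gives what is, to our knowledge, the first conditional lower bound with a nearly quadratic exponent for the problems of [3] and [5].

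Sections 2 and 3 fix the notation and recall the theorem of [3], and Section 4 explains where its cost arises. The new results are in Sections 5 to 7: the decomposition theorem, its extensions to learning and to arbitrary processing functions, and the lower bound. Section 8 concludes.

## 2. Preliminaries

We write $[t]=\{1,\dots,t\}$ and denote the empty sequence by $\epsilon$. Logarithms are to base 2. The notation $O^*$ hides factors polynomial in the size of the input and in the number of states of the minimal machine.

Fix finite sets $\Sigma$, $\Gamma$ and $Mem$ of inputs, outputs and memory values, and an initial value $m_0\in Mem$. A *type* $\Phi$ is a set of non-empty partial functions $Mem\times\Sigma\to\Gamma\times Mem$, given by their tables. Two distinct functions *conflict* if their domains meet.

A *deterministic stream X-machine* (*DSXM*) $Z$ of type $\Phi$ has a finite set $Q$ of states, an initial state $q_0$ and a partial function $\delta:Q\times\Phi\to Q$. No state may have transitions for two conflicting functions. This is a $\Phi$-deterministic DFA in the sense of [3], with the rejecting sink omitted and not counted. The sequences over $\Phi$ that label paths from $q$ form the language $L_Z^q$, and $L_Z=L_Z^{q_0}$.

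A sequence $u=(\sigma_1,\phi_1)\dots(\sigma_t,\phi_t)$ is *feasible* from $m$ if there are values $m^0=m,m^1,\dots,m^t$ and outputs $\gamma_i$ with $\phi_i(m^{i-1},\sigma_i)=(\gamma_i,m^i)$ for all $i$. Its *input* is $\sigma_1\dots\sigma_t$, its *output* is $\gamma_1\dots\gamma_t$ and its *label* is $\pi(u)=\phi_1\dots\phi_t$. The labels of these sequences form a prefix-closed language $R(m)$.

A *run* of $Z$ is a sequence feasible from $m_0$ whose label is in $L_Z$. Each input sequence belongs to at most one run, and the partial function $f_Z$ maps it to the output of that run. Two DSXMs with the same type and initial memory value are *equivalent* if they compute the same function. A DSXM is *minimal* if no equivalent one has fewer states.

The type is *output-distinguishable* if distinct functions never give the same output on the same pair $(m,\sigma)$. In this case a sequence feasible from $m_0$ is determined by its input and output, so it is a run exactly when $f_Z$ maps its input to its output. Consequently,

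$$f_Z=f_{Z'}\iff L_Z\cap R(m_0)=L_{Z'}\cap R(m_0).\tag{1}$$

The *Satisfiability Hypothesis* (*SH*) [13] is used in the following form: for no $\varepsilon>0$ can 3-SAT with $N$ clauses be decided in time $2^{O(N^{1-\varepsilon})}$. We do not assume the stronger Exponential Time Hypothesis, for which a refutation has recently been reported (see [14]).

## 3. Background - decompositions of a 3DFA

A 3DFA $C$ over $\Phi$ is a complete deterministic automaton whose states are accepting, rejecting or "don't care". Those arising from DSXMs have a set $Acc$ of accepting states, which includes the initial state, one rejecting state $rej$ and one don't care state $dont$. The state $dont$ is a sink, and no path leads from $rej$ to $Acc$. All accepting states are assumed reachable. A DSXM $Z$ is *consistent* with $C$ if $L_Z$ contains every sequence accepted by $C$ and no sequence rejected by $C$.

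Suppose that no state of $C$ has two conflicting transitions into $Acc$. Theorem 5.1 of [3] states that the states of $C$ can then be covered by blocks, forming a *closed and domain-consistent decomposition*, so that every machine induced on the blocks is a smallest DSXM consistent with $C$. We define these notions in a more general form in Section 5. If $C$ has $n$ accepting states and the optimum is $k$, exhaustive search takes time $O^*(2^{nk})$. This is $O^*(2^{n^2})$, since $k\le n$.

## 4. Motivation - the cost of hiding the memory

To apply this theorem to a DSXM $Z$ of output-distinguishable type, one takes the 3DFA that accepts $L_Z\cap R(m_0)$ and rejects $R(m_0)\setminus L_Z$. This automaton reads functions but not inputs, so it has to keep track of sets of memory values.

**Example 4.1.** Let $t\ge2$, $Mem=\{0,\dots,t\}$, $m_0=0$ and $\Sigma=\Gamma=\{a_j,b_j\mid j\in[t]\}$. For $j\in[t]$, let $\phi_0(0,a_j)=(a_j,j)$, and let $\phi_j(m,b_j)=(b_j,m)$ for $m\notin\{0,j\}$. Let $Z$ have one state, with a loop for every function.

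The non-empty sequences of $R(m_0)$ are those of the form $\phi_0p$, where $p$ is a sequence over $\phi_1,\dots,\phi_t$ that omits at least one of them. The 3DFA must remember which functions have occurred, so it has at least $2^t$ accepting states. There are only $t+1$ pairs consisting of a state and a memory value.

Working with such pairs, as in [8], removes one exponential. A further saving is possible because two pairs with the same memory value have the same realizable continuations. Either they behave identically or no state of a consistent machine can represent both.

## 5. Thin decompositions

The next definition is a variant of the observation machines of [8].

**Definition 5.1.** A *specification* $S=(X,x_0,h)$ has a finite set $X$ of states and an initial state $x_0$. For $x\in X$ and $\phi\in\Phi$, the set $h(x,\phi)$ of $\phi$-successors is either a possibly empty subset of $X$ or $\{rej\}$, where $rej\notin X$ has no successors. Every state is reachable from $x_0$.

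Let $A(x)$ be the set of labels of paths from $x$ that end in $X$, and $B(x)$ the set of labels of those that end in $rej$. A DSXM $Z$ is *consistent* with $S$ if $A(x_0)\subseteq L_Z$ and $B(x_0)\cap L_Z=\emptyset$.

**Definition 5.2.** A specification is *sorted* if $X$ is partitioned into possibly empty *sorts* $X_1,\dots,X_\mu$ and there are prefix-closed languages $R_1,\dots,R_\mu$ such that, for $x\in X_m$,

$$A(x)\subseteq R_m,\qquad B(x)=(A(x)\Phi\cap R_m)\setminus A(x).\tag{2}$$

Its *index* is the number of distinct pairs $(m,A(x))$ with $x\in X_m$. It is *reduced* if its index is $|X|$.

Our algorithms use the sorts, but do not need the languages $R_m$.

**Note 5.1.** A 3DFA gives a specification with $X=Acc$ when the transitions to $dont$ are deleted. Every rejected sequence has a prefix in $B(x_0)$, so the consistent machines are the same. The specification is sorted and reduced if each state $x$ forms its own sort, with language $A(x)\cup B(x)$.

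**Note 5.2.** A DSXM $Z$ gives a specification $S_Z$ whose states are the *configurations* $(q,m)$ reached by its runs. If $\phi(m,\sigma)$ is undefined for all $\sigma$, then $h((q,m),\phi)=\emptyset$. Otherwise, this set is $\{rej\}$ when $\delta(q,\phi)$ is undefined, and is

$$\{(\delta(q,\phi),m')\mid \phi(m,\sigma)=(\gamma,m')\text{ for some }\sigma,\gamma\}$$

when it is defined. Then $A(q,m)=L_Z^q\cap R(m)$, and $B(q,m)$ consists of the sequences $p\phi\in R(m)$ with $p\in L_Z^q$ and $p\phi\notin L_Z^q$. Thus $S_Z$ is sorted by memory value, with $R_m=R(m)$. We call its index the *index of* $Z$.

**Lemma 5.1.** *Let $S$ be sorted, $x\in X_m$ and $L\subseteq\Phi^*$ prefix-closed. Then $A(x)\subseteq L$ and $B(x)\cap L=\emptyset$ if and only if $L\cap R_m=A(x)$.*

PROOF. "$\Rightarrow$": We have $A(x)\subseteq L\cap R_m$ by (2). Suppose that $p\in(L\cap R_m)\setminus A(x)$. The shortest prefix of $p$ outside $A(x)$ is non-empty, so it belongs to $B(x)\cap L$ by (2). This is a contradiction.

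"$\Leftarrow$": This follows from $B(x)\subseteq R_m\setminus A(x)$. ∎

The equivalence in the next lemma corresponds to the one in [9, Section 4.1].

**Lemma 5.2.** *A sorted specification of index $n$ can be transformed in polynomial time into a reduced one with at most $n$ states, the same number of sorts and the same consistent machines.*

PROOF. For $x,y\in X_m$, we have $A(x)\subseteq A(y)$ exactly when $A(x)\cap B(y)=\emptyset$. Indeed, $B(y)$ is disjoint from $A(y)$, and for any $p\in A(x)\setminus A(y)$ the shortest prefix of $p$ outside $A(y)$ lies in $A(x)\cap B(y)$. Hence the equality $A(x)=A(y)$ can be tested by reachability in the product of $S$ with itself. By (2), it implies $B(x)=B(y)$.

Keep one representative for each pair $(m,A(x))$, and replace the initial state and all successors by their representatives. Each successor is replaced by a state with the same two languages. By induction on the length of sequences, the languages of the representatives are therefore unchanged. Finally, delete the unreachable states. ∎

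For $Y\subseteq X$, let $h(Y,\phi)=\bigcup_{x\in Y}h(x,\phi)$. We say that $Y$ *enables* $\phi$ if $h(Y,\phi)$ meets $X$.

**Definition 5.3.** A *decomposition* of $S$ is a family $D$ of non-empty subsets of $X$, called *blocks*, whose union is $X$. It is:

- *closed* if, for every block $Y$ and every $\phi$, the set $h(Y,\phi)$ is contained in $\{rej\}$ or in a block;
- *domain-consistent* if no block enables two conflicting functions;
- *thin* if each block contains at most one state of each sort.

**Definition 5.4.** For a closed decomposition $D$, let $S/D$ be the set of partial deterministic automata obtained as follows. The states are the blocks, and the initial state is a block containing $x_0$. A block $Y$ has a $\phi$-transition exactly when it enables $\phi$, and the target is a block containing $h(Y,\phi)$.

If $D$ is also domain-consistent, these automata are DSXMs.

**Lemma 5.3.** *Let $D$ be a closed decomposition of a sorted specification $S$, and let $Z\in S/D$. If $Y\in D$ and $x\in Y\cap X_m$, then $L_Z^Y\cap R_m=A(x)$. If $D$ is domain-consistent, then $Z$ is a DSXM consistent with $S$.*

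PROOF. Suppose that $p$ labels a path from $x$ to $x'\in X$. By induction on $|p|$, it leads in $Z$ from $Y$ to a block $Y'$ containing $x'$. Hence $A(x)\subseteq L_Z^Y$.

If, in addition, $h(x',\phi)=\{rej\}$, then closedness gives $h(Y',\phi)=\{rej\}$, so $Y'$ has no $\phi$-transition. Hence $B(x)\cap L_Z^Y=\emptyset$. Lemma 5.1 now gives the first claim, and taking $x=x_0$ in the initial block gives the second. ∎

**Lemma 5.4.** *If a DSXM $Z$ with $k$ states is consistent with $S$, then $S$ has a closed and domain-consistent decomposition with at most $k$ blocks.*

PROOF. For a state $q$ of $Z$, let $Y_q$ contain those $x\in X$ for which some sequence leads both from $x_0$ to $x$ and from $q_0$ to $q$. These sets cover $X$, because every state is reachable and $A(x_0)\subseteq L_Z$.

If $\delta(q,\phi)$ is undefined, then $Y_q$ does not enable $\phi$, again because $A(x_0)\subseteq L_Z$. If $\delta(q,\phi)=q'$, then $rej\notin h(Y_q,\phi)$ because $B(x_0)\cap L_Z=\emptyset$, and so $h(Y_q,\phi)\subseteq Y_{q'}$.

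The non-empty sets $Y_q$ thus form a closed decomposition. It is domain-consistent since $Y_q$ enables only functions that label transitions from $q$. ∎

**Theorem 5.1.** *Let $S$ be a sorted specification with $\mu$ sorts and index $n$. Suppose that a consistent DSXM exists, and let $k$ be the least number of states of such a machine.*

1. *The least number of blocks in a closed and domain-consistent decomposition is $k$. For each such decomposition $D$ with $k$ blocks, every member of $S/D$ is a smallest consistent DSXM.*
2. *We have $n\le\mu k$. If $S$ is reduced, then every closed decomposition is thin.*
3. *A smallest consistent DSXM can be constructed, without knowing $k$, in space $O^*(1)$ and time*
$$O^*\big((1+n/\mu)^{\mu k}\big),\quad\text{which is}\quad O^*\big((k+1)^{\mu k}\big).$$

PROOF. Part 1 follows from Lemmas 5.3 and 5.4.

By Lemma 5.3, all states of one sort within a block of a closed decomposition have the same language $A(x)$. In a reduced specification there is at most one such state. In any case, each block accounts for at most $\mu$ pairs $(m,A(x))$, so part 1 gives $n\le\mu k$.

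For part 3, first apply Lemma 5.2. By the inequality of arithmetic and geometric means, the number of sets with at most one state of each sort is

$$\prod_{m=1}^{\mu}(1+|X_m|)\le(1+n/\mu)^\mu.$$

For $j=1,2,\dots$, enumerate the $j$-tuples of such sets, and test whether each forms a closed and domain-consistent decomposition. A test takes time polynomial in $j$ and the input size. By parts 1 and 2, the first success occurs at $j=k$ and gives the required machine. ∎

For a 3DFA, part 1 is Theorem 5.1 of [3]: one adds $dont$ to every block and adjoins the block $\{rej,dont\}$. The choice of sorts in Note 5.1 has $\mu=n$ and recovers the bound $O^*(2^{nk})$. Sorting by memory value gives the improvement.

**Corollary 5.1.** *Let $Z$ be a DSXM of output-distinguishable type, with $\mu$ memory values and index $n$. A minimal equivalent DSXM, with $k$ states, can be constructed in time $O^*((1+n/\mu)^{\mu k})$, and hence in time $O^*((k+1)^{\mu k})$.*

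PROOF. By (1) and Lemma 5.1, the machines consistent with $S_Z$ are exactly those equivalent to $Z$. Apply Theorem 5.1. ∎

In Example 4.1, each of the $t+1$ configurations has its own sort, and together they form the only block of a thin decomposition.

## 6. Unknown machines and arbitrary types

In the learning model of [3], the learner knows $m_0$ and an output-distinguishable type $\Phi$. A *value query* returns $f_Z(s)$ or reports that it is undefined. An *equivalence query* proposes a DSXM $Z'$ and receives either confirmation or an input on which $f_Z$ and $f_{Z'}$ differ.

We use Angluin's theorem [1] in the following form. If the minimal complete DFA of a language has $s$ states, then $L^*$ learns it with at most $s$ conjectures, each of at most $s$ states. Its time and number of membership queries are polynomial in $s$, the alphabet size and the length of the longest counterexample. Condition (ii) below resembles the feasibility test of [8, Proposition 6].

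**Theorem 6.1.** *With the notation of Corollary 5.1, a minimal DSXM equivalent to an unknown $Z$ can be learned with at most $n+1\le\mu k+1$ equivalence queries and $O^*(1)$ value queries, in time $O^*((1+n/\mu)^{\mu k})$. Here the input consists of the type and the counterexamples.*

PROOF. Apply $L^*$ to the language $U_Z$ of runs of $Z$, over the alphabet $\Sigma\times\Phi$. The continuations of a run ending in $(q,m)$ are the sequences feasible from $m$ with label in $A(q,m)$. Thus $U_Z$ has a complete DFA with at most $n+1$ states. A membership query is answered by a feasibility check and one value query.

Let $H$ be a conjecture, with language $U$. We test three conditions, all of which hold for $U_Z$:

- (i) $U$ contains $\epsilon$, is prefix-closed, and contains only sequences feasible from $m_0$.
- (ii) If $u\in U$, $u'$ is feasible from $m_0$ and $\pi(u)=\pi(u')$, then $u'\in U$.
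- (iii) If $u(\sigma,\phi),u'(\sigma',\phi')\in U$ and $\pi(u)=\pi(u')$, then $\phi$ and $\phi'$ do not conflict.

Feasibility is recognized by a partial DFA with state set $Mem$. Each test is therefore a reachability problem in a product of this DFA and at most two copies of $H$. A violation involves at most two sequences of polynomial length. The languages $U$ and $U_Z$ differ on one of them, which we identify by value queries and return to $L^*$.

If all tests succeed, erase the inputs from the accepting part of $H$ and apply the subset construction, omitting the empty set. By (i) and (iii), the result is a DSXM $Z'$ with at most $2^{n+1}$ states and $L_{Z'}=\pi(U)$. By (i) and (ii), its set of runs is $U$. Submit $Z'$ as an equivalence query.

Suppose that a counterexample $s$ is returned. If $f_Z(s)$ is defined, then $s$ and $f_Z(s)$ determine a run in $U_Z\setminus U$. Otherwise the run of $Z'$ on $s$ lies in $U\setminus U_Z$. In both cases $L^*$ receives a counterexample.

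On confirmation we have $U=U_Z$. Form a specification whose states are the pairs, consisting of a state of $H$ and a memory value, reached by sequences in $U$. By (ii), the letters $(\sigma,\phi)$ applicable at such a pair, for a fixed $\phi$, either all keep the sequence in $U$ or all leave $U$. Define the $\phi$-successors accordingly, as in Note 5.2. The pair reached by a run has the same languages $A$ and $B$ as the configuration of $Z$ reached by that run. The specification is therefore sorted by memory value, has index $n$, and has the same consistent machines as $S_Z$. It has polynomial size, and we apply Theorem 5.1 to it.

The subset constructions take time $O^*(2^n)$. For $x=n/\mu\le k$, concavity gives $k\log(1+x)\ge x\log(1+k)\ge x$. Hence $2^n\le(1+n/\mu)^{\mu k}$, as required. ∎

Without output-distinguishability, (1) may fail, so a 3DFA no longer describes all equivalent machines. A given machine can still be minimized by recording one behaviour for each memory value.

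**Theorem 6.2.** *For a DSXM $Z$ of arbitrary type with $\mu$ memory values, a minimal equivalent DSXM, with $k$ states, can be constructed in time $O^*((\mu k+1)^{\mu k}\,2^{\mu|\Sigma|})$.*

PROOF. Let $\mathcal F$ be the set of functions computed from the reachable configurations of $Z$. If $f\in\mathcal F$ and $f(\sigma)$ is defined, define $f_\sigma\in\mathcal F$ by $f(\sigma s)=f(\sigma)f_\sigma(s)$. The set $\mathcal F$ is generated from $f_Z$ by these operations, so it depends only on $f_Z$. Hence $|\mathcal F|\le\mu k$. It is computed in polynomial time by minimizing the Mealy machine of configurations, with undefined transitions sent to an error sink.

A *profile* is a partial map $P:Mem\to\mathcal F$. We say that $\phi$ *leads* from $P$ to $P'$ if, whenever $P(m)$ is defined and $\phi(m,\sigma)=(\gamma,m')$, we have $P(m)(\sigma)=\gamma$ and $P'(m')=P(m)_\sigma$. Call a family of profiles *closed* if some member maps $m_0$ to $f_Z$ and every member $P$ has a conflict-free set $\Psi_P\subseteq\Phi$ such that:

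- each function in $\Psi_P$ leads from $P$ to a member of the family;
- each pair $(m,\sigma)$ for which $P(m)(\sigma)$ is defined lies in the domain of a function in $\Psi_P$.

A closed family defines a DSXM whose states are its members and whose transitions are given by the sets $\Psi_P$. By induction on the input length, its configuration $(P,m)$ computes $P(m)$ whenever the latter is defined. Started in a member that maps $m_0$ to $f_Z$, it is thus equivalent to $Z$.

Conversely, take a DSXM equivalent to $Z$. For each state $q$, let $P_q(m)$ be the function computed from $(q,m)$ if this configuration is reachable. These profiles form a closed family, as witnessed by the labels of the transitions from each $q$. The smallest closed family therefore has $k$ members.

There are at most $(\mu k+1)^\mu$ profiles, and we enumerate families by increasing size. To test a member $P$, list the functions that lead from it into the family. Dynamic programming over the subsets of $Mem\times\Sigma$ finds all disjoint unions of their domains in time $O^*(2^{\mu|\Sigma|})$, and so decides whether $\Psi_P$ exists. ∎

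## 7. Hardness of constructing minimal machines

A thin decomposition is described by about $\mu k\log(1+n/\mu)$ bits. We now show that a constant fraction of these bits can carry a solution of a 3-SAT instance, provided $\mu\ge\log(1+n/\mu)$. It is convenient to describe the instances by rules.

**Definition 7.1.** A *rule system* consists of a finite set $X$, partitioned into non-empty sorts, and a set of *rules*. A rule is a map, defined on a non-empty union of sorts, that sends each sort in its domain into a single sort. A *solution* is a family of blocks covering $X$, each with at most one element of each sort, such that the image of every block under every rule is contained in a block.

**Lemma 7.1.** *From a rule system on $X$ one can construct in polynomial time a DSXM $Z$ with one memory value for each sort and $|X|$ reachable configurations, such that:*

1. *its type is output-distinguishable and has no conflicts;*
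2. *$S_Z$ is the specification of a 3DFA;*
3. *for every $K$, the system has a solution with at most $K$ blocks if and only if $Z$ is equivalent to a DSXM with at most $K$ states.*

PROOF. Fix $x_0\in X$, and let $m_0$ be its sort. For each $x\in X$, add two maps to the rules. The first sends the whole sort of $x_0$ to $x$. The second is defined on the sort of $x$, fixes $x$, and sends all other elements of that sort to $rej$.

Let $\Sigma=\Gamma$ be the set of all these maps and rules. If $r$ sends sort $m$ into sort $m'$, apart from values $rej$, put $\phi_r(m,r)=(r,m')$. There are no other defined values, which proves part 1.

Let $Z$ have state set $X$ and initial state $x_0$, with $\delta(x,\phi_r)=r(x)$ whenever $r(x)\in X$. Its reachable configurations are exactly the elements of $X$ paired with their sorts. Under this identification, $h(x,\phi_r)$ is $\{r(x)\}$ on the domain of $r$ and is empty elsewhere. This proves part 2.

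The added maps of the second kind force every closed decomposition to be thin. In a thin decomposition, the image of a block under an added map has at most one element, so these maps impose no further condition. Hence the closed decompositions are the solutions, and all of them are domain-consistent. Part 3 follows from Theorem 5.1, as in Corollary 5.1. ∎

We shall store $\ell$ small values by choosing the block in which one element lies. Packing several values into one choice is a known device for embedding problems [15]. The difficulty here is that elements of one sort need different blocks, so the stored vectors must be evenly distributed. We arrange this by additive masking, an idea taken from the construction of private circuits [16].

A *constraint system* has variables with values in $[8]$ and a list of forbidden pairs of assignments $(v=z,\ v'=z')$. We use two standard estimates [17]:

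- A binomial random variable with mean $d$ is at least $2d$ with probability at most $e^{-d/3}$.
- (Local lemma.) Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $\Delta$ of the others. If $eP(\Delta+1)\le1$, then with positive probability none occurs.

**Lemma 7.2.** *There is a constant $\ell_0\ge1$ with the following property. Let $F$ be a 3-CNF formula with $N$ clauses, and let $\ell\ge\ell_0$, $d=8^\ell$ and $\beta\ge30N/(\ell d^2)+90$. In time polynomial in $N$, $d$ and $\beta$, one can construct a constraint system with variable set $[\beta]\times[d^2]\times[\ell]$ such that:*

1. *if the system is satisfiable, then so is $F$;*
2. *if $F$ is satisfiable, then the system has a satisfying assignment that is balanced: for every $b\in[\beta]$ and $y\in[8]^\ell$, there are at most $2d$ indices $a$ for which $(b,a,1),\dots,(b,a,\ell)$ have the values $y_1,\dots,y_\ell$.*

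PROOF. We may assume that every clause has exactly three occurrences of literals. Give each occurrence an unknown over $\mathbb F_2$, equal to 1 when the literal is false. Link consecutive occurrences of a propositional variable by an equation $x_1+x_2=0$ or $x_1+x_2=1$, according to their signs. For a clause with unknowns $x_1,x_2,x_3$, introduce a new unknown $w$ and the equations $x_1x_2+w=0$ and $wx_3=0$. These at most $5N$ equations are solvable exactly when $F$ is satisfiable. Each contains at most three unknowns, and each unknown occurs in at most three of them.

Replace every unknown $x$ by a sum $x'+x''$ of two *shares*. An equation then takes the form $\tau_1+\dots+\tau_s=\kappa$, where $s\in\{4,6\}$ and $\kappa\in\mathbb F_2$. Each term $\tau_i$ is a share or a product of shares of two distinct unknowns. With new bits $t_1,\dots,t_s$, replace this equation by

$$t_{i+1}=t_i+\tau_i\quad(1\le i<s),\qquad t_1=t_s+\tau_s+\kappa.\tag{3}$$

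For each term $\tau_i$ of each equation, create a variable with values in $\{0,1\}^3$, identified with $[8]$. Its coordinates are $t_i$ and the shares in $\tau_i$, completed by a new dummy bit if there is only one share. Forbid the pairs of assignments that disagree on a share, and those that violate an equation in (3). Each such equation involves just two variables. There are at most $30N$ variables. Adding the equations in (3) recovers the original equation, which proves part 1.

Suppose that $F$ is satisfiable, and fix a solution of the original equations. Choose all shares $x'$, all bits $t_1$ and all dummy bits independently and uniformly. They determine a satisfying assignment. Every variable is uniform on $[8]$, because its shares belong to distinct unknowns and $t_i$ is $t_1$ plus a function of the shares.

Associate with a variable the random bits on which it may depend: the shares $x'$ of its equation, the bit $t_1$ of that equation, and its dummy bit. There are at most five of these, and each random bit is associated with at most 18 variables. The association does not depend on the chosen solution. Greedy colouring therefore splits the variables into at most 90 classes, within each of which the associated sets are disjoint.

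Cut each class into *batches* of $\ell d^2$ variables. Add unconstrained variables to fill incomplete batches and to bring the number of batches to $\beta$. In the random assignment, give the added variables independent uniform values. Index the variables of batch $b$ by $\{b\}\times[d^2]\times[\ell]$.

The $d^2$ vectors of a batch are independent and uniform on a set of size $d$. The batch thus violates balance with probability at most $de^{-d/3}$. It shares random bits with at most $90\ell d^2$ other batches. For all sufficiently large $\ell$,

$$e\cdot de^{-d/3}(90\ell d^2+1)\le1,$$

and the local lemma gives a balanced satisfying assignment. Randomness is used only to prove its existence, and the construction of the system is deterministic. ∎

**Lemma 7.3.** *Let $d=8^\ell$ and $W=2d^2$, and consider a constraint system with variable set $([G]\times[M])\times[d^2]\times[\ell]$. In polynomial time one can construct a number $K\le9GW$ and a rule system with $M+8\ell+5$ sorts and $3K+G+24\ell+3+M(W+1)$ elements such that:*

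1. *a solution with at most $K$ blocks gives a satisfying assignment;*
2. *a balanced satisfying assignment gives a solution with $K$ blocks.*

PROOF. We first define the *rows*, which will name the blocks. The *main rows* are the triples $(g,y,i)\in[G]\times[8]^\ell\times[2d]$, so each *group* $g$ has $W$ main rows. The *spare rows* are the triples

$$(g,a,b)\in([G]\cup\{*\})\times([W]\cup\{*\})\times\{0,*\}$$

with at least one coordinate equal to $*$. Let $K$ be the number of rows. Then $K\le GW+2(G+1)(W+1)\le9GW$.

The sorts are disjoint copies of the following sets:

- three *identity sorts*, each a copy of the set of rows;
- a *group sort* $[G]\cup\{*\}$ and a *flag sort* $\{0,*\}$;
- a *data sort* $[W]\cup\{*\}$ for each $m\in[M]$;
- a *test sort* $\{0,1,*\}$ for each $(j,z)\in[\ell]\times[8]$.

Each row has *prescribed* elements. A main row $(g,y,i)$ has group $g$ and flag 0. In test sort $(j,z)$ it has 1 if $y_j=z$ and 0 otherwise. Its data elements are not prescribed. A spare row $(g,a,b)$ has group $g$, flag $*$, the element $a$ in every data sort and the element $b$ in every test sort.

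To *demand* a non-empty set of at most three elements, we add a rule that is defined on the three identity sorts, is constant on each, and has this set as its range. The rules are as follows.

- (a) For each row and each of its prescribed elements, demand that element together with the copy of the row in the first identity sort.
- (b) For $g\in[G]$, $m\in[M]$ and $a\in[W]$, demand the set consisting of group $g$, flag 0 and element $a$ of data sort $m$.
- (c) For each forbidden pair $(v=z,\ v'=z')$, where $v=(g,m,a,j)$ and $v'=(g',m',a',j')$, add a rule defined on three sorts. It sends group $g$ to group $g'$, element $a$ of data sort $m$ to element $a'$ of data sort $m'$, and element 1 of test sort $(j,z)$ to element 0 of test sort $(j',z')$. Every other element of these three sorts goes to $*$ in the corresponding target sort.

We call the three distinguished arguments of a rule in (c) its *premises*, and their images its *conclusions*.

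For part 1, consider a solution with at most $K$ blocks. Each identity sort has $K$ elements, so there are exactly $K$ blocks and each meets every identity sort once. Consequently every demanded set lies in a block. Identify each block with the row given by its element of the first identity sort. By (a), it contains the prescribed elements of that row.

By (b), each element $a\in[W]$ of data sort $m$ lies in a main row of group $g$. There are $W$ such rows, and each holds at most one of these elements, so this row is unique. If it is $(g,y,i)$, give the variable $(g,m,a,j)$ the value $y_j$.

Consider a forbidden pair as in (c), and suppose that $v$ has value $z$. The row that determines $v$ contains all three premises, so some row contains all three conclusions. This is not a spare row, since a spare row has $*$ in at least one of the three target sorts. By uniqueness it is the row that determines $v'$. Its element of test sort $(j',z')$ is 0, so the value of $v'$ is not $z'$. The assignment is therefore satisfying.

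For part 2, take a balanced satisfying assignment. Put into the block of each row its three copies and its prescribed elements. For each $g$ and $m$, balance provides an injection from $[d^2]$ to the main rows of group $g$ that sends $a$ to a row whose vector $y$ lists the values of $(g,m,a,1),\dots,(g,m,a,\ell)$. Extend it to a bijection from $[W]$, and distribute the elements of data sort $m$ accordingly.

The blocks cover all elements, and each has exactly one element of each sort. Every demanded set lies in a block, so the rules in (a) and (b) are respected. Consider a rule in (c) and a block. If the block lacks a premise, its image has $*$ in at least one of the three target sorts, and so lies in a spare row. If it contains all the premises, it is the main row chosen for $v$, and $v$ has value $z$. Then $v'$ does not have value $z'$, so the row chosen for $v'$ contains the conclusions. ∎

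**Theorem 7.1.** *There is a constant $c\ge1$ with the following property. Let $F$ be a 3-CNF formula with $N$ clauses, and let $\mu,k\ge c$ and $n$ be integers such that*

$$\max\{\mu,k\}\le n\le\mu k,\qquad \mu k\min\{\mu,\log(1+n/\mu)\}\ge cN.$$

*In time polynomial in $N$ and $n$, one can construct a number $K\le k$ and a DSXM $Z$, with at most $\mu$ memory values and at most $n$ reachable configurations, such that $F$ is satisfiable if and only if $Z$ is equivalent to a DSXM with at most $K$ states. The type is output-distinguishable and has no conflicts, and $S_Z$ is the specification of a 3DFA.*

PROOF. Put $\lambda=n/\mu\in[1,k]$, $\Lambda=\min\{\mu,\log(1+\lambda)\}$ and $W_0=2\cdot64^{\ell_0}$. Choose

$$\ell=\ell_0+\lfloor\Lambda/16\rfloor,\quad d=8^\ell,\quad W=2d^2,\quad G=\Big\lfloor\frac{k}{100W}\Big\rfloor,\quad M=\Big\lfloor\frac{\mu}{6W_0}\Big\rfloor.$$

Then $\ell\ge\Lambda/16$ and

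$$W\le W_0(1+\lambda)^{3/8}\le2W_0\sqrt\lambda\le2W_0\sqrt k.$$

If $c$ is large enough, it follows that $G\ge180$ and $M\ge1$. Hence $G\ge k/(200W)$ and $M\ge\mu/(12W_0)$, and, again for large enough $c$,

$$GM\ell d^2\ge\frac{\mu k\Lambda}{76800\,W_0}\ge60N.$$

Thus $GM\ge30N/(\ell d^2)+90$. Apply Lemma 7.2 with $\beta=GM$, then Lemma 7.3, and then Lemma 7.1. This gives $Z$ and $K$ with the stated equivalence, and it remains to check their sizes.

First, $K\le9GW\le0.09k$. Second, for large enough $c$ the number of sorts is

$$M+8\ell+5\le\mu/6+\mu/2+8\ell_0+5\le\mu.$$

Finally, $W+1\le3W_0\lambda$ gives $M(W+1)\le n/2$. Since $24\ell+3\le W\le k/100$, the remaining elements number $3K+G+24\ell+3\le0.29k\le n/2$. ∎

**Note 7.1.** Theorem 7.1 needs no complexity assumption. When $\mu\ge\log(1+n/\mu)$, the number of clauses it encodes is a constant fraction of the exponent $\mu k\log(1+n/\mu)$ in Theorem 5.1. In particular, for $n=\mu k$ and $\mu\ge\log(k+1)$, it encodes $\Omega(\mu k\log k)$ clauses. Taking $\mu=\lceil c\rceil$ shows that minimization is NP-hard even for a fixed number of memory values.

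**Corollary 7.1.** *Assume SH, and let $0<\varepsilon<1$.*

1. *No algorithm minimizes DSXMs of output-distinguishable type in time $O^*(2^{(\mu k)^{1-\varepsilon}})$. More strongly, for any fixed rational $\alpha\in[0,1]$, none minimizes in time $O^*(2^{O(t^{1-\varepsilon})})$ all those with $\mu\le\lceil ct^\alpha\rceil$ and $k\le\lceil ct^{1-\alpha}\rceil$.*
2. *No algorithm constructs a smallest DSXM consistent with a 3DFA with $n$ accepting states in time $O^*(2^{n^{2-\varepsilon}})$, even for types without conflicts.*

PROOF. Given a formula with $N$ clauses, apply Theorem 7.1 with $\mu=\lceil cN^\alpha\rceil$, $k=\lceil cN^{1-\alpha}\rceil$ and $n=\max\{\mu,k\}$. Run the supposed algorithm on $Z$, stopping it at its time bound for $t=N$. Accept exactly when it returns a DSXM with at most $K$ states that is equivalent to $Z$. This can be checked in polynomial time by comparing the Mealy machines of configurations. The procedure decides 3-SAT in time $2^{O(N^{1-\varepsilon})}$, contrary to SH.

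For part 2, take $\alpha=1/2$ and use the 3DFA given by $S_Z$. It has $O(\sqrt N)$ states, so the supposed algorithm would decide 3-SAT in time $2^{O(N^{1-\varepsilon/2})}$. ∎

**Note 7.2.** This 3DFA can be read as an incompletely specified Mealy machine. An accepted transition has output 1, a rejected transition has output 0 and no specified successor, and all other transitions are unspecified. Its closed covers in the sense of [5] are exactly its closed decompositions. Part 2 therefore also holds for the state minimization of incompletely specified machines.

## 8. Conclusions

Once equivalent configurations are merged, each state of a minimal stream X-machine represents at most one configuration for each memory value. This strengthens the decomposition theorem of [3] and gives minimization and learning in time $O^*((k+1)^{\mu k})$. Under SH, the exponent is optimal up to a factor $(\mu k)^{\varepsilon}$ for every $\varepsilon>0$, and the quadratic exponent for arbitrary 3DFAs is optimal in the same sense.

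The hard instances use a growing number of processing functions. Some growth is necessary when $\mu$ is large, since there are only $(k+1)^{k|\Phi|}$ transition tables on $k$ states. Two questions remain open. For $\mu$ much smaller than $\log k$, our reduction encodes $\Omega(\mu^2k)$ clauses, which leaves at most a logarithmic gap to the exponent of the algorithm. Also, the learner of Theorem 6.1 may propose exponentially large machines before it returns a minimal one, and we have not determined how small these proposals can be made.
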